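\documentclass[a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\uarg}{\,\cdot\,}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tv}[1]{\| #1 \|_{\mathrm{TV}}}
\newcommand{\Mlo}{\underline{M}}
\newcommand{\Mhi}{\overline{M}}
\newcommand{\Glo}{\underline{G}}
\newcommand{\Ghi}{\overline{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}

\title[A short proof of the mixing time of the CBPF]{A short proof of the
logarithmic mixing time of the conditional backward sampling particle filter}
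\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conditional backward sampling particle filter (CBPF) is a Markov chain on
paths which targets the smoothing distribution of a hidden Markov model.
Karjalainen, Lee, Singh and Vihola proved that under strong mixing, with $N$
particles and time horizon $T$, its total variation distance from the target
after $k$ iterations is at most $T r_N^{-k}$, where $r_N$ is at least of order
$\sqrt{N}/\log^2 N$. We give a short, self-contained proof of their theorem,
which needs neither a coupling nor the stability theory of particle filters.
The transition is expanded as a telescoping sum over time horizons.
Reversibility shows that the terms are almost orthogonal, and the Cotlar--Stein
argument then bounds the powers of their sum. The resulting rate $r_N$ is
explicit and linear in $N$, which is the best possible order.
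\end{abstract}

\maketitle

\section{Introduction}

Smoothing in a hidden Markov model is the task of sampling a latent path of
length $T$ given the observations. The conditional particle filter (CPF) of
\citet{adh} does this with a Markov chain on paths. One iteration places the
current path among $N$ newly simulated particles per time index and selects the
next path from this system, at a cost of order $NT$. The guarantees for the CPF
ask for $N$ proportional to $T$ \citep{alv,ldm}. \citet{whiteley} proposed to
select the new path by backward sampling, which gives the conditional backward
sampling particle filter (CBPF).

Under a strong mixing condition, the CBPF works with $N$ independent of $T$.
\citet{lsv} proved that $O(T)$ iterations then suffice, and
\citet[Theorem~1]{klsv} reduced this to the optimal $O(\log T)$. Their proof,
which is the only one we know of, couples two runs of the algorithm. Its hard
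part is to show that two forward particle systems, once separated, soon
coincide again. This draws on the stability of the exact filter, time-uniform
$L^2$ error bounds, Hellinger estimates for product measures and the forgetting
of particle filters \citep{forgetting}. The disagreements must then be tracked
through both passes of the algorithm.

We prove the same theorem without any of these ingredients
(Theorem~\ref{thm:mixing} in Section~\ref{sec:cbpf}). The proof also raises the
rate from order $\sqrt N/\log^2 N$ to the optimal order $N$, which settles a
question left open in \citep[Remark~4]{klsv}.

The idea is to interpolate between exact sampling and the CBPF. Let $P_t$ be
the transition which uses particles up to time $t$ and samples the rest of the
path exactly. The increment $D_t=P_t-P_{t-1}$ is the error of a single
importance resampling step, and has size $O(1/N)$. Backward sampling forgets
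its starting point, so $D_tD_s$ is exponentially small in $t-s$ for $s<t$. Each
$P_t$ is reversible, and this gives the same decay for $D_sD_t$. These are the
estimates needed to bound the powers of $\sum_t D_t$ as in the proof of the
Cotlar--Stein lemma \citep[see][Chapter~VII]{cotlar,stein}.

The individual tools are known. Telescoping over time and contracting with the
backward kernels is standard in the error analysis of particle smoothers
\citep{dds,dgmo}. Within the CBPF, forgetting in the backward pass is used by
\citet{klsv} and by \citet[Proposition~2]{corenflos}. Reversibility is due to
\citet{chopin-singh}, and our bound for one resampling step is the Jensen
argument of \citet{ldm} and \citet{alv}. What we add is the almost
orthogonality of the increments, in which reversibility takes the place of
forgetting in the forward pass.

Section~\ref{sec:truncation} constructs the transitions $P_t$, states the
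almost orthogonality (Theorem~\ref{thm:orthogonality}) and deduces
Theorem~\ref{thm:mixing}. Section~\ref{sec:discussion} comments on the scope of
the method. Appendix~\ref{app:known} reproves the two known facts that we use,
and Appendix~\ref{app:orthogonality} proves Theorem~\ref{thm:orthogonality}.

\section{Conditional backward sampling particle filter}
\label{sec:cbpf}

The setting is that of \citet{klsv}. Densities on the measurable space $\X$ are
taken with respect to a $\sigma$-finite measure $\ud x$, and $x_{s:t}$
abbreviates $(x_s,\ldots,x_t)$. Given an initial density $M_1$, transition
densities $M_2,\ldots,M_T$ and potentials $G_1,\ldots,G_T$, the target is
\begin{equation}
  \pi(x_{1:T}) \propto M_1(x_1)G_1(x_1)\prod_{t=2}^T M_t(x_{t-1},x_t)G_t(x_t).
  \label{eq:target}
\end{equation}

\begin{assumption}
\label{a:mixing}
All $M_t$ take values in $[\Mlo,\Mhi]$ and all $G_t$ take values in
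$[\Glo,\Ghi]$, where $0<\Mlo\le\Mhi<\infty$ and $0<\Glo\le\Ghi<\infty$.
\end{assumption}

This strong mixing assumption is in force throughout, and we set
\[
  m=\Mhi/\Mlo \qquad\text{and}\qquad g=\Ghi/\Glo .
\]
The particles $X_t^{0:N}=(X_t^0,\ldots,X_t^N)$ at time $t$ have normalised
weights $W_t^i=G_t(X_t^i)/\sum_{j=0}^N G_t(X_t^j)$. For $t<T$, they determine a
predictive density and a backward kernel:
\begin{equation}
  \zeta_{t+1}(z)=\sum_{i=0}^N W_t^i M_{t+1}(X_t^i,z),
  \qquad
  B_t(z,\uarg)=\sum_{i=0}^N W_t^i\,
  \frac{M_{t+1}(X_t^i,z)}{\zeta_{t+1}(z)}\,\delta_{X_t^i}.
  \label{eq:zeta-B}
\end{equation}
We also put $\zeta_1=M_1$. Every $\zeta_t$ takes values in $[\Mlo,\Mhi]$.
Algorithm~\ref{alg:cbpf} is one CBPF update from the reference path $x_{1:T}$,
and we write $P$ for its Markov kernel.

\begin{algorithm}
\caption{\textsc{CBPF}$(x_{1:T},N)$.}
\label{alg:cbpf}
\begin{algorithmic}[1]
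  \For{$t=1,\ldots,T$} \Comment{forward pass}
    \State Set $X_t^0\gets x_t$ and draw $X_t^1,\ldots,X_t^N$ independently
    from $\zeta_t$
  \EndFor
  \State Draw $Y_T\sim\sum_{i=0}^N W_T^i\delta_{X_T^i}$
  \For{$t=T-1,\ldots,1$} \Comment{backward pass}
    \State Draw $Y_t\sim B_t(Y_{t+1},\uarg)$
  \EndFor
  \State \textbf{output} $Y_{1:T}$
\end{algorithmic}
\end{algorithm}

The total variation distance is $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$.

\begin{theorem}
\label{thm:mixing}
Under \textup{\ref{a:mixing}}, for all $N,T,k\ge1$ and every $x\in\X^T$,
\[
  \tv{P^k(x,\uarg)-\pi}\le T r_N^{-k},
  \qquad\text{where}\qquad r_N=\frac{N+1}{24\,g\,m^3}.
\]
\end{theorem}

The proof closes Section~\ref{sec:truncation}. For $N\ge 24gm^3$ we have
$r_N>1$, so the distance is at most $\epsilon\in(0,1)$ after
$\lceil\log(T/\epsilon)/\log r_N\rceil$ iterations.

The order $\log T$ is optimal by \citep[Proposition~3]{klsv}, because the chain
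may retain a reference state for several iterations. The same observation
limits the rate in $N$.

\begin{proposition}
\label{prop:lower}
Assume \textup{\ref{a:mixing}}, and let $x\in\X^T$ be such that $\{x_T\}$ is a
measurable null set for $\ud x$. Then $\tv{P^k(x,\uarg)-\pi}\ge(1+gN)^{-k}$ for
all $k\ge1$.
\end{proposition}

\begin{proof}
Each iteration keeps the last coordinate with probability at least
$(1+gN)^{-1}$, since this is a lower bound for $W_T^0$. The set of paths ending
at $x_T$ has probability zero under $\pi$.
\end{proof}

For such models, no bound $Tr^{-k}$ can hold for all $k$ with $r>1+gN$.

Let us compare Theorem~\ref{thm:mixing} with the earlier bounds. Theorem~4 of
\citet{lsv} has a prefactor exponential in $T$. Theorem~1 of \citet{klsv}
asserts the bound $Tr_N^{-k}$ with $r_N\ge c_r\sqrt N/\log^2N$ for
$N\ge N_{\min}$, where $c_r$ and $N_{\min}$ depend only on the constants in
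\ref{a:mixing}. It follows from Theorem~\ref{thm:mixing} with
\[
  c_r=(24gm^3)^{-1} \qquad\text{and}\qquad N_{\min}=\lceil 24gm^3\rceil ,
\]
since $N+1\ge\sqrt N/\log^2N$ for $N\ge3$.

\section{Truncation of CBPF transitions}
\label{sec:truncation}

Below, functions are bounded and measurable, $\|f\|=\sup|f|$ and
$\osc(f)=\sup f-\inf f$. Kernels act on functions in the usual way, and
$\|A\|=\sup_{\|f\|\le1}\|Af\|$. These are true suprema, with no exceptional
null sets.

Define $h_T=G_T$ and, for $t=T-1,\ldots,1$,
\begin{align*}
  h_t(x)&=G_t(x)\int M_{t+1}(x,z)h_{t+1}(z)\,\ud z, \\
  R_{t+1}(x,z)&=\frac{G_t(x)M_{t+1}(x,z)h_{t+1}(z)}{h_t(x)}.
\end{align*}
Each $R_{t+1}$ is a transition density, and \ref{a:mixing} gives
\begin{equation}
  \sup h_t\le gm\inf h_t, \qquad 1\le t\le T.
  \label{eq:h-ratio}
\end{equation}
Let $\pi_t$ be the target \eqref{eq:target} with horizon $t$ and with $h_t$ in
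place of the last potential $G_t$. Cancelling the factors $h_u$ shows that
\begin{equation}
  \pi(x_{1:T})=\pi_t(x_{1:t})\prod_{u=t+1}^T R_u(x_{u-1},x_u).
  \label{eq:factorisation}
\end{equation}

For $1\le t\le T$, let $P_t(x,\uarg)$ be the law of the path $Y_{1:T}$
generated as follows.
\begin{enumerate}[(i)]
\item Run the forward pass of Algorithm~\ref{alg:cbpf} up to time $t$.
\item Select $Y_t$ among $X_t^{0:N}$ with probabilities proportional to
  $h_t(X_t^i)$.
\item Complete the path by drawing $Y_u\sim B_u(Y_{u+1},\uarg)$ for
  $u=t-1,\ldots,1$ and $Y_u\sim R_u(Y_{u-1},\uarg)$ for $u=t+1,\ldots,T$.
\end{enumerate}
Thus $P_t$ applies the CBPF for $\pi_t$ to $x_{1:t}$, and extends the result
with the exact conditional law under $\pi$. In particular, $P_T=P$. Setting
$P_0(x,\uarg)=\pi$, we have
\[
  P-P_0=\sum_{t=1}^T D_t, \qquad\text{where}\qquad D_t=P_t-P_{t-1}.
\]
The next result says that the increments are small and almost orthogonal. We
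use the convention $0^0=1$.

\begin{theorem}
\label{thm:orthogonality}
Assume \textup{\ref{a:mixing}}, and let $\alpha=6gm^2/(N+1)$ and $\beta=1-1/m$.
For all $1\le s,t\le T$,
\[
  \|D_t\|\le\alpha
  \qquad\text{and}\qquad
  \|D_sD_t\|\le\alpha^2\beta^{|t-s|}.
\]
\end{theorem}

Theorem~\ref{thm:orthogonality} is proved in Appendix~\ref{app:orthogonality}.
The mixing bound follows from it by the pairing argument of Cotlar and Stein.

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
The kernel $P$ leaves $\pi$ invariant (Lemma~\ref{lem:reversible}), so
$PP_0=P_0P=P_0^2=P_0$. Hence
\[
  P^k-P_0=(P-P_0)^k=\sum_{t_1,\ldots,t_k=1}^T D_{t_1}\cdots D_{t_k}.
\]
Group a summand first as $(D_{t_1}D_{t_2})(D_{t_3}D_{t_4})\cdots$ and then as
$D_{t_1}(D_{t_2}D_{t_3})\cdots$. By Theorem~\ref{thm:orthogonality}, its norm
is at most $\alpha^k\prod_j\beta^{|t_{j+1}-t_j|}$, where the product is over
odd $j<k$ in the first case and over even $j<k$ in the second. The geometric
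mean of these two bounds gives
\[
  \|D_{t_1}\cdots D_{t_k}\|\le\alpha^k\prod_{j=1}^{k-1}\beta^{|t_{j+1}-t_j|/2}.
\]
Sum over $t_k,\ldots,t_2$ in turn, using
\[
  \sum_{d\in\mathbb Z}\beta^{|d|/2}=\frac{(1+\sqrt\beta)^2}{1-\beta}\le4m,
\]
and finally over the $T$ values of $t_1$. This yields
\[
  \tv{P^k(x,\uarg)-\pi}\le\|P^k-P_0\|\le T\alpha^k(4m)^{k-1}
  \le T(4m\alpha)^k=Tr_N^{-k}. \qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discussion}

A change in one reference state can influence the output at earlier times
through the backward pass, and at later times through the forward pass. The
first effect is easy to control, because given the particles, the backward pass
is a Markov chain with a uniform minorisation. The second involves an
interacting particle system. In our proof, reversibility turns the estimate
required in the forward direction into one in the backward direction
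(Lemma~\ref{lem:dual}). This is why the particle approximation only has to be
analysed over a single time step.

The argument concerns the law of the chain, and says nothing about particular
couplings. It therefore does not replace the meeting time bounds in
\citep[Theorem~5 and Corollary~6]{klsv}, on which the unbiased estimators of
that paper rely. We have not optimised the constant $24gm^3$, and although
Theorem~\ref{thm:mixing} holds for every $N$, it is informative only when $N+1$
exceeds this constant.

\appendix

\section{Two known properties}
\label{app:known}

The first lemma is \citep[Proposition~9]{chopin-singh}, applied to each
$\pi_t$. Its proof uses the extended target of \citet{adh}.

\begin{lemma}
\label{lem:reversible}
The kernels $P_0,\ldots,P_T$ are reversible with respect to $\pi$.
Consequently, $\pi(\phi\,D_tf)=\pi(f\,D_t\phi)$ for all $f$, $\phi$ and $t$.
\end{lemma}

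\begin{proof}
Consider first $P_T=P$, with a reference drawn from $\pi$. The quantities in
\eqref{eq:zeta-B} and the law of $Y_T$ are symmetric in the particles. We may
therefore store the reference states at independent uniform indices
$I_1,\ldots,I_T\in\{0,\ldots,N\}$ instead of at index $0$. For an index path
$i=i_{1:T}$, let
\[
  w(i)=\frac{\pi(X_1^{i_1},\ldots,X_T^{i_T})}{\prod_{t=1}^T\zeta_t(X_t^{i_t})}.
\]
The joint density of $I=I_{1:T}$ and the particles is proportional to
\[
  \pi(X_1^{i_1},\ldots,X_T^{i_T})\prod_{t=1}^T\prod_{n\ne i_t}\zeta_t(X_t^n)
  =w(i)\prod_{t=1}^T\prod_{n=0}^N\zeta_t(X_t^n),
\]
so the law of $I$ given the particles is proportional to $w$. Given the
particles and $I$, the indices $J$ of the output equal $j$ with probability
\[
  W_T^{j_T}\prod_{t=1}^{T-1}W_t^{j_t}
  \frac{M_{t+1}(X_t^{j_t},X_{t+1}^{j_{t+1}})}{\zeta_{t+1}(X_{t+1}^{j_{t+1}})},
\]
which is proportional to $w(j)$ because $\zeta_1=M_1$. Thus $I$ and $J$ are
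independent and identically distributed given the particles. The reference and
the output are therefore exchangeable, which is reversibility.

The same argument shows that the CBPF for $\pi_t$ is $\pi_t$-reversible. By
\eqref{eq:factorisation}, the law $\pi(\ud x)P_t(x,\ud y)$ arises from its
exchangeable pair by extending both paths independently with
$R_{t+1},\ldots,R_T$, so this law is symmetric too. The case of $P_0$ is
trivial.
\end{proof}

The second lemma bounds the bias of one importance resampling step with a fixed
particle, following \citet{ldm} and \citet{alv}.

\begin{lemma}
\label{lem:resampling}
Let $X^0\in\X$ be fixed, let $X^1,\ldots,X^N$ be independent with law $\zeta$,
and let $h>0$ satisfy $\sup h\le\kappa\inf h$. Then, for any $F$,
\[
  \bigg|\E\bigg[\frac{\sum_{i=0}^Nh(X^i)F(X^i)}{\sum_{i=0}^Nh(X^i)}\bigg]
  -\frac{\zeta(hF)}{\zeta(h)}\bigg|\le\frac{2\kappa}{N+1}\osc(F).
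\]
\end{lemma}

\begin{proof}
Scale $h$ so that $\zeta(h)=1$; then $h\le\kappa$. Suppose that $F\ge0$. Drop
the term $i=0$ from the numerator and use symmetry, followed by independence
and Jensen's inequality. The expectation is then at least
\[
  N\,\E\bigg[\frac{h(X^1)F(X^1)}{2\kappa+\sum_{i=2}^Nh(X^i)}\bigg]
  \ge\frac{N\,\zeta(hF)}{2\kappa+N-1}
  \ge\Big(1-\frac{2\kappa}{N+1}\Big)\zeta(hF).
\]
For general $F$, apply this to $F-\inf F$ and to $\sup F-F$.
\end{proof}

\section{Almost orthogonality of the increments}
\label{app:orthogonality}

Throughout this appendix, $\varepsilon=2gm/(N+1)$, so that
$\alpha=3m\varepsilon$.

\subsection{Backward forgetting}

Step (ii) in the definition of $P_t$ is an importance resampling approximation
of a draw from the density
\[
  \nu_t(z)=\frac{\zeta_t(z)h_t(z)}{\zeta_t(h_t)}.
\]
This approximation is the only difference between $P_t$ and $P_{t-1}$.

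\begin{lemma}
\label{lem:exact}
Let $1\le t\le T$. If step \textup{(ii)} in the definition of $P_t$ is replaced
by $Y_t\sim\nu_t$, then the resulting kernel is $P_{t-1}$.
\end{lemma}

\begin{proof}
For $t=1$ this is \eqref{eq:factorisation}, as $\nu_1=\pi_1$. For $t\ge2$,
condition on the particles up to time $t-1$. Under $P_{t-1}$, the joint density
of the index $i$ selected at time $t-1$ and of $Y_t=z$ is proportional to
\begin{align*}
  h_{t-1}(X_{t-1}^i)R_t(X_{t-1}^i,z)
  &=G_{t-1}(X_{t-1}^i)M_t(X_{t-1}^i,z)h_t(z)\\
  &\propto\nu_t(z)\cdot W_{t-1}^i\frac{M_t(X_{t-1}^i,z)}{\zeta_t(z)}.
\end{align*}
That is, $Y_t\sim\nu_t$ and $Y_{t-1}\sim B_{t-1}(Y_t,\uarg)$. The two
procedures draw the remaining coordinates in the same way.
\end{proof}

\begin{lemma}
\label{lem:backward}
For $1\le t\le T$ and any $f$, we have $\|D_tf\|\le\varepsilon\osc(f)$. If $f$
depends only on the coordinates up to time $s$, where $1\le s\le t$, then
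\[
  \|D_tf\|\le\varepsilon\beta^{t-s}\osc(f).
\]
\end{lemma}

\begin{proof}
Fix the reference $x$. Let $F(z)$ be the mean of $f(Y_{1:T})$ when step (iii)
is started from $Y_t=z$ with the particles held fixed. Both $F$ and $\zeta_t$
are determined by the particles up to time $t-1$, and $\osc(F)\le\osc(f)$. By
Lemma~\ref{lem:exact},
\[
  D_tf(x)=\E\bigg[\frac{\sum_{i=0}^Nh_t(X_t^i)F(X_t^i)}{\sum_{i=0}^Nh_t(X_t^i)}
  -\frac{\zeta_t(h_tF)}{\zeta_t(h_t)}\bigg].
\]
Condition on the particles up to time $t-1$ and apply
Lemma~\ref{lem:resampling}, with $\kappa=gm$ by \eqref{eq:h-ratio}. This gives
$|D_tf(x)|\le\varepsilon\,\E[\osc(F)]$, and hence the first claim.

If $f$ depends only on the coordinates up to time $s$, then
$F=B_{t-1}\cdots B_sF_s$, where $F_s(z)$ is the mean of $f$ under backward
sampling from $Y_s=z$, and $\osc(F_s)\le\osc(f)$. By \eqref{eq:zeta-B},
\[
  B_u(z,\uarg)\ge\frac1m\sum_{i=0}^NW_u^i\delta_{X_u^i}
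  \qquad\text{for all } z\in\X .
\]
The right-hand side has mass $1/m$ and does not depend on $z$, so
$\osc(B_u\psi)\le\beta\osc(\psi)$ for every $\psi$. Therefore
$\osc(F)\le\beta^{t-s}\osc(f)$.
\end{proof}

\subsection{Reversing the order}

Let $K_s$ be the kernel on $\X^T$ which keeps $x_{1:s}$ and redraws the later
coordinates with $R_{s+1},\ldots,R_T$. Lemma~\ref{lem:backward} bounds
$D_tK_s$, and we now bound its adjoint $K_sD_t$. To obtain a bound at every
point, we use reversibility conditionally on the particles up to time $s$.

\begin{lemma}
\label{lem:dual}
For $1\le s<t\le T$, we have $\|K_sD_t\|\le4m^2\varepsilon\beta^{t-s}$.
\end{lemma}

\begin{proof}
Fix $f$ and $x$, and run the forward pass up to time $s$. This uses only
$x_{1:s}$, and $\E$ will denote expectation over these particles. Given them,
consider the model on the times $s+1,\ldots,T$ which has initial density
$\zeta_{s+1}$ and the original $M_{s+2:T}$ and $G_{s+1:T}$. It satisfies
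\ref{a:mixing} with the same constants, and it has the same $h_u$ and $R_u$.
Its target is
\[
  \pi'(z)=\nu_{s+1}(z_{s+1})\prod_{u=s+2}^TR_u(z_{u-1},z_u),
  \qquad z=z_{s+1:T}.
\]
Denote its truncated transitions by $P'_s,\ldots,P'_T$, keeping the original
time labels, so that $P'_s(z,\uarg)=\pi'$. Let $D'_t=P'_t-P'_{t-1}$.

Let $u\ge s$, and run $P_u$ from the reference $(x_{1:s},z)$. Given the
particles up to time $s$, the segment $Y_{s+1:T}$ has law $P'_u(z,\uarg)$, and
$Y_s,\ldots,Y_1$ are drawn from $Y_{s+1}$ with $B_s,\ldots,B_1$. For $u>s$ this
is the definition of $P_u$, and for $u=s$ it is Lemma~\ref{lem:exact} at time
$s+1$. Taking $u=t$ and $u=t-1$, we obtain
$D_tf(x_{1:s},z)=\E[D'_tf'(z)]$, where
\[
  f'(y_{s+1:T})=\int f(y_{1:T})\,B_s(y_{s+1},\ud y_s)\cdots B_1(y_2,\ud y_1)
\]
satisfies $\|f'\|\le\|f\|$.

Under $K_s(x,\uarg)$, the redrawn segment $z$ has density $\phi(z)\pi'(z)$,
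where
\[
  \phi(z)=\frac{R_{s+1}(x_s,z_{s+1})}{\nu_{s+1}(z_{s+1})}
  =\frac{M_{s+1}(x_s,z_{s+1})}{\zeta_{s+1}(z_{s+1})}\cdot
   \frac{\int\zeta_{s+1}(y)h_{s+1}(y)\,\ud y}
        {\int M_{s+1}(x_s,y)h_{s+1}(y)\,\ud y}.
\]
Fubini's theorem and Lemma~\ref{lem:reversible} for the primed model now give
\begin{equation}
  K_sD_tf(x)=\E\big[\pi'(\phi\,D'_tf')\big]=\E\big[\pi'(f'\,D'_t\phi)\big].
  \label{eq:duality}
\end{equation}
The function $\phi$ depends only on $z_{s+1}$. Both of its factors lie in
$[1/m,m]$, so $\osc(\phi)\le m^2(1-m^{-4})\le4m^2\beta$. By
Lemma~\ref{lem:backward} for the primed model,
\[
  \|D'_t\phi\|\le\varepsilon\beta^{t-s-1}\osc(\phi)
  \le4m^2\varepsilon\beta^{t-s}.
\]
Inserting this into \eqref{eq:duality} proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:orthogonality}}

Lemma~\ref{lem:backward} gives $\|D_t\|\le2\varepsilon\le\alpha$, which also
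settles the case $s=t$. Let $s<t$. The function $D_sf$ depends only on
$x_{1:s}$, so Lemma~\ref{lem:backward} yields
\[
  \|D_tD_s\|\le2\varepsilon\beta^{t-s}\|D_s\|\le4\varepsilon^2\beta^{t-s}.
\]
Both $P_s$ and $P_{s-1}$ draw the coordinates after time $s$ with
$R_{s+1},\ldots,R_T$, so $D_s=D_sK_s$. By Lemma~\ref{lem:dual},
\[
  \|D_sD_t\|\le\|D_s\|\,\|K_sD_t\|\le8m^2\varepsilon^2\beta^{t-s}.
\]
Since $\alpha^2=9m^2\varepsilon^2$, both bounds are at most
$\alpha^2\beta^{t-s}$. \qed

\end{document}
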